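# The Triangle-Densest-k-Subgraph Problem Beyond Edge Density: A Separation and an Exponent-Preserving Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The triangle-densest-$k$-subgraph problem (TDkS) asks for $k$ vertices of an $n$-vertex graph that induce the most triangles. Konar and Sidiropoulos proved that it is NP-hard and argued that it is harder than the edge-based densest-$k$-subgraph problem (DkS). We prove two lower bounds for solving unweighted TDkS exactly.

First, TDkS is NP-hard on complements of line graphs, where DkS is solvable in polynomial time.

Second, there is an absolute constant $\delta>0$ with the following property. Let $k=\lfloor n/2\rfloor$, or let $k=\lfloor n^\gamma\rfloor$ for a fixed rational $\gamma\in[1-\delta,1)$. An algorithm for TDkS with running time $\binom nk^{s+o(1)}$ yields one for Max-3-SAT, on $N$ variables and at most $N^{1+\delta}$ clauses, with running time $2^{(s+o(1))N}$. Thus the exponent that matrix multiplication gives for DkS is unattainable for TDkS unless it is attainable for these formulas.

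## Introduction

Dense subgraph discovery is a basic task in graph mining. Without a size constraint, one can maximize the average number of induced edges (Goldberg 1984) or triangles (Tsourakakis 2015) in polynomial time. Prescribing the size turns the first problem into DkS, which is NP-hard (Feige, Peleg, and Kortsarz 2001). Konar and Sidiropoulos (2022) prescribed the size in the second and obtained TDkS. They proved NP-hardness, derived an inapproximability bound from the Exponential Time Hypothesis (ETH), and designed a convex relaxation.

They also argued that TDkS is the harder problem. Their argument compares two lower bounds, however, and this does not order the problems themselves. Do triangles create difficulty even where edges are easy? And can the fastest exact algorithms for DkS be carried over to TDkS?

The second question is quantitative. Splitting a solution into three parts and multiplying matrices solves DkS in time $\binom nk^{\omega/3+o(1)}$ for the sizes considered here (Nešetřil and Poljak 1985; Williams 2005; Chang et al. 2014). The matrix multiplication exponent satisfies $\omega/3<0.8$, and a recent preprint gives $\omega/3\le3/4$ (OpenAI 2026b).

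The natural cubic benchmark is Max-3-SAT, whose status has recently changed. It can now be solved in time $O(2^{0.99N})$ (Chan et al. 2026; see also Alman et al. 2026; Fischer 2026). Recent preprints also refute ETH (OpenAI 2026a; Claude 2026), which makes formulas with $O(N)$ clauses solvable in subexponential time. An informative exponential-time reduction must therefore handle denser formulas. With $N^{1+\delta}$ clauses, for any fixed $\delta>0$, we know of no algorithm that reaches the exponent $\omega/3$.

We make three contributions.

- **Separation:** Unless P = NP, unweighted TDkS is strictly harder than DkS on complements of line graphs. We know of no earlier hereditary graph class with this property.
- **Simulation:** Triangle counts in unweighted graphs can express any Max-3-SAT objective whose variables occur at most a small fixed power of $N$ times. This takes $o(N)$ extra vertices and $2^{o(N)}$ guesses.
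- **Running time:** For the subgraph sizes above, the exponent of TDkS is at least that of Max-3-SAT with $N^{1+\delta}$ clauses.

The results concern exact solution, not approximation. The constant $\delta$ is small, and we do not reach formulas of arbitrary density. No proof depends on the 2026 preprints.

The closest earlier work is that of Fischer, Künnemann, Redžić, and Stieß (2025). For constant $k$, they reduce hyperclique detection to cubic constraint optimization over $k$-sets, including densest subhypergraph. We borrow their idea of using a regular hypergraph to make lower-order terms constant. Their instances may contain any family of triples, whereas the triangles of a graph cannot be chosen independently. This difference matters. When $k\to\infty$ and $k=o(\log n)$, unweighted TDkS does have exponent at most $\omega/3$: one tests all $2^{\binom k2}$ induced patterns by the method of Nešetřil and Poljak. We also use standard tools: Goodman's (1959) triangle count, factor gadgets in the style of Tutte (1954), greedy avoidance of short cycles, and grouping of variables.

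## Primer on Line Systems

Given a set $S$, let $x_v$ indicate whether $v\in S$, and write $x(A)=|S\cap A|$.

A *line system* consists of a finite set $U$ of points, an indexed family of subsets called *lines*, a positive integer *target* $h_L$ for each line $L$, and a proper subset $Z\subset U$. We require:

- **(L1)** Two distinct points lie on at most one common line.
- **(L2)** The multiset $\{h_L:L\ni v\}$ is the same for all $v\notin Z$. For $v\in Z$ it is a proper sub-multiset of this common one.

The *width* $\Delta$ is the maximum of the line sizes, the targets, and the numbers of lines through a point. Let $B$ be the graph joining collinear points. The *graph of the system* is its complement $G$.

A triangle of $B$ is *skew* if no line contains it, and $\theta(S)$ is the number of skew triangles inside $S$. The *defect* of $S$ is
$$\eta(S)=\sum_L|x(L)-h_L|+|Z\setminus S|.$$
We call $S$ *balanced* if $\eta(S)=0$.

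For example, let the points be the edges of a simple graph $\Gamma$, and let the lines be the stars at its vertices. Give every line the target $h$ and take $Z=\emptyset$. Then $B$ is the line graph of $\Gamma$. The balanced sets are the $h$-factors of $\Gamma$, that is, its $h$-regular spanning subgraphs. The skew triangles are the triangles of $\Gamma$.

## Problem Statement

All graphs are simple and unweighted. Let $f_G(S)$ count the triangles of $G[S]$. Solving TDkS means computing
$$f^*(G,k)=\max_{|S|=k}f_G(S).$$
A Max-3-SAT instance is a multiset of clauses, each with at most three literals, on a set $V$ of $N$ variables. We identify an assignment with its set $A\subseteq V$ of true variables. The task is to minimize the number $\operatorname{unsat}(A)$ of false clauses.

**Theorem 1.** *On complements of line graphs, TDkS is NP-hard, while DkS is solvable in polynomial time.*

**Theorem 2.** *There is an absolute constant $\delta>0$ for which the following holds. Let $k(n)$ be either $\lfloor n/2\rfloor$ or $\lfloor n^\gamma\rfloor$, where $\gamma\in[1-\delta,1)$ is a fixed rational. Suppose that TDkS with $k=k(n)$ is solvable in time $\binom nk^{s+o(1)}$ for a constant $s\ge0$. Then Max-3-SAT with at most $N^{1+\delta}$ clauses is solvable in time $2^{(s+o(1))N}$. This holds for deterministic algorithms and for bounded-error randomized algorithms.*

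In the opposite direction, the size constraint of TDkS can be written as a quadratic penalty. This gives a cubic objective in $n$ Boolean variables with polynomially bounded coefficients, and hence a Max-3-SAT instance with repeated clauses. So at $k=\lfloor n/2\rfloor$, the exponent of TDkS lies between that of Max-3-SAT with $N^{1+\delta}$ clauses and that of Max-3-SAT with polynomially many clauses.

## The Balancing Lemma

Both theorems rest on one observation. In the graph of a line system, balanced sets tie for the largest number of edges, and their triangle counts differ only through skew triangles.

**Lemma 1.** *Given a line system of width $\Delta$ and an integer $k\ge2$, one can compute in polynomial time a number $R_k$ such that every $k$-set $S$ satisfies*
$$f_G(S)\le R_k-\theta(S)-\left(\tfrac k2-3\Delta^4\right)\eta(S).\tag{1}$$
*If $S$ is balanced, then equality holds and $S$ is a densest $k$-subgraph of $G$.*

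*Proof.* Let $B[S]$ have $e$ edges and degrees $d_v$. Inclusion–exclusion and (L1) give
$$f_G(S)=\binom k3-(k-2)e+\sum_{v\in S}\binom{d_v}2-\sum_L\binom{x(L)}3-\theta(S).\tag{2}$$

Put $\xi_L=x(L)-h_L$ and $w_v=\sum_{L\ni v}(h_L-\frac12)$. By (L2), $w_v$ has a common value $w$ outside $Z$, and $w_v\le w-\frac12$ on $Z$. Sum the identity
$$\binom{x(L)}2=\tfrac12\xi_L^2+\left(h_L-\tfrac12\right)x(L)-\tfrac12h_L^2$$
over all lines. With $e_0=wk-\sum_{v\in Z}(w-w_v)-\frac12\sum_Lh_L^2$, we obtain
$$e=e_0+\tfrac12\sum_L\xi_L^2+\sum_{v\in Z\setminus S}(w-w_v)\ \ge\ e_0+\tfrac12\eta(S).\tag{3}$$
A balanced set has $e=e_0$, so it is a densest $k$-subgraph of $G$.

Next let $d_v^0=\sum_{L\ni v}(h_L-1)$, whose common value outside $Z$ we denote by $d^0$. For $v\in S$ we have $d_v=d_v^0+\sum_{L\ni v}\xi_L$, and both $d_v$ and $d_v^0$ lie in $[0,\Delta^2]$. We make three replacements in (2).

- Replacing each $d_v$ by $d_v^0$ changes the value by at most $\Delta^3\sum_L|\xi_L|$.
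- Replacing $\sum_{v\in S}\binom{d_v^0}2$ by $D_k=(k-|Z|)\binom{d^0}2+\sum_{v\in Z}\binom{d_v^0}2$ changes it by at most $\Delta^4|Z\setminus S|$.
- Replacing each $\binom{x(L)}3$ by $\binom{h_L}3$ changes it by at most $\Delta^2\sum_L|\xi_L|$.

The total change is at most $2\Delta^4\eta(S)$. Together with (3), this proves the lemma for
$$R_k=\binom k3-(k-2)e_0+D_k-\sum_L\binom{h_L}3.\qquad\square$$

**Proof of Theorem 1.** Let $G$ be the complement of the line graph of $\Gamma$. A suitable $\Gamma$ can be recovered from $G$ in polynomial time (Roussopoulos 1973). DkS on $G$ asks for a $k$-edge subgraph of $\Gamma$ minimizing $\sum_v\binom{\deg(v)}2$. Apollonio and Sebő (2009) minimize any sum of convex functions of the degrees over $k$-edge subgraphs in polynomial time. This proves the claim about DkS.

For hardness, we start from the NP-complete problem of deciding whether a graph $H$ has a triangle-free subgraph with $m$ edges (Yannakakis 1981). Choose the smallest odd $h\ge3$ that is at least the maximum degree of $H$. Build $\Gamma$ from $H$ as follows.

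1. Give each vertex of $H$ its own $h$ new neighbors, called *ports*.
2. Add $2m$ *pool* vertices, each adjacent to every port.
3. For every port or pool vertex $u$, add $(h-1)/2$ copies of $K_{h,h}$ with one edge removed. Join $u$ to both ends of each removed edge.

Every triangle of $\Gamma$ lies in $H$. The vertices added in step 3 have degree $h$, so an $h$-factor contains all their edges. Each port and each pool vertex then uses exactly one further edge. Hence exactly $2m$ ports are matched to the pool, and all other ports use their edge to $H$. Counting degrees shows that the factor has exactly $m$ edges in $H$.

Conversely, any $m$-edge subgraph of $H$ extends to an $h$-factor. Each vertex $v$ uses $h-\deg(v)$ of its ports, and the remaining $2m$ ports are matched to the pool. So $\Gamma$ has a triangle-free $h$-factor exactly when $(H,m)$ is a yes-instance.

Let $\Delta$ be the maximum degree of $\Gamma$. Add disjoint copies of $K_{h,h}$ until the integer $k=h|V(\Gamma)|/2$ exceeds $6\Delta^4$. This changes neither $\Delta$ nor the answer. Apply Lemma 1 to the system of stars with target $h$. A $k$-set has $f_G(S)\ge R_k$ exactly when $\eta(S)=\theta(S)=0$, that is, when it is a triangle-free $h$-factor. $\square$

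## Algorithm: Packing Points into Lines

To preserve the exponent, we cannot afford a new vertex for each clause, or even a second vertex for each variable. The variables themselves must be the points. We therefore need lines on which an unknown assignment is balanced. The next lemma provides them with few guesses.

**Lemma 2.** *Let $H$ be a graph of maximum degree at most $d$ on a set $P$ of $p$ points. Let $P$ be partitioned into items of size one or two. Suppose that $h\ge5$ and $p\ge(d+4h^2)^{10}$.*

*One can list at most $h^{12p/h}$ pairs $(Y,\Pi)$, in polynomial time per pair. Here $Y$ is a set of at most $5p/h$ new points, and $\Pi$ is an ordered partition of $P\cup Y$ into at most $3p/h$ lines of size at most $3h^2$. They satisfy:*

1. *Each line is a union of items and new points. Any two of its items are at distance at least $9$ in the current graph, meaning $H$ together with cliques on the earlier lines.*
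2. *For every $S\subseteq P$, some listed pair has $|(S\cup Y)\cap L|=h$ for all $L\in\Pi$.*

*Proof.* Put $\beta=2h^2(d+4h^2)^8$, so that $\beta\le p/h^2$. We list the outputs of Algorithm 1 over all its choices.

> **Algorithm 1: PACKING**
>
> While at least $\beta$ items are unused:
>
> 1. Greedily select unused items $I_1,\dots,I_{h^2}$ at pairwise distance at least $9$ in the current graph.
> 2. Choose integers $j,z$. Either $(h-1)/2\le j<h^2$ and $z\in\{0,1\}$, or $j=h^2$ and $0\le z\le h$.
> 3. Form a line from $I_1,\dots,I_j$ and $z$ new points. Mark these $j$ items as used.
>
> For each remaining item, choose $0\le z\le h$ and form a line from that item and $z$ new points.

Lines have at most $3h^2$ points, so the current graph has maximum degree at most $d+3h^2$. One selected item therefore excludes at most $2(d+4h^2)^8$ items, and the greedy selection succeeds.

There are at most $2p/(h-1)+\beta\le3p/h$ lines, with at most $h^4$ choices for each. The number of new points is at most
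$$\frac{2p}{h-1}+h\cdot\frac p{h^2}+h\beta\le\frac{5p}h.$$

For property 2, take the first $j$ for which $I_1\cup\dots\cup I_j$ contains at least $h-1$ points of $S$. It then contains $h-1$ or $h$ of them, and $j\ge(h-1)/2$. If there is no such $j$, take $j=h^2$. In both cases, and for the remaining items, an allowed value of $z$ brings the count to $h$. $\square$

## The Reduction

We now show that skew triangles can count false clauses.

**Theorem 3.** *There is an absolute constant $c_0\ge1$ for which the following holds. Let $q\ge2$ be an integer and let $N\ge q^{c_0}$. Consider a Max-3-SAT instance on $V$ in which each variable occurs at most $q$ times.*

*In time $2^{N/q}\operatorname{poly}(N)$ one can list at most $2^{N/q}$ graphs $G$, each with $V\subseteq V(G)$ and $|V(G)|\le N+N/q$. Each graph comes with numbers $C_k$ such that:*

*(a) Every set $S\subseteq V(G)$ of size $k\ge q^{c_0}$ satisfies*
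$$f_G(S)\le C_k-\operatorname{unsat}(S\cap V).\tag{4}$$
*If equality holds, then $S$ is a densest $k$-subgraph.*

*(b) For every $A\subseteq V$ with $|A|\ge q^{c_0}$, some listed graph attains equality in (4) at $S=A\cup(V(G)\setminus V)$.*

The proof occupies the rest of this section. We call a quantity *small* if its absolute value is at most $q^{O(1)}$, with an absolute exponent independent of $c_0$. The constant $c_0$ is chosen last.

We first arrange that each clause has exactly three distinct variables. Remove tautologies and repeated literals, and absorb empty clauses into $C_k$. Extend each short clause using variables among the two cyclic successors of its first variable, with one copy for each sign pattern of the added variables. This preserves $\operatorname{unsat}$ and leaves at most $12q$ occurrences per variable.

The construction has three phases. A phase consists of a small number $r$ of *rounds*. Each round applies Lemma 2 to all points created so far, with target $h=(100rq)^2$, and we branch over all listed pairs. All degrees will be small, so the lemma applies once $c_0$ is large enough.

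As long as there are at most $2N$ points, a phase adds at most $10rN/h\le N/(1000q)$ points. Since $\log_2h\le\sqrt h$, it has at most $h^{24rN/h}\le2^{N/(4q)}$ outcomes. Phase 1 will add at most $N/(1000q)$ further points. These bounds give the stated size and running time.

### Phase 1: Removing signs

Run one round on $V$, with singleton items, where $H$ joins variables that share a clause. Call the resulting lines *cells*, their target $h_1$, and their union $U_0$. The variables of any clause lie in three different cells.

For each cell $X$ create two points $1_X$ and $0_X$, and put $\hat X=X\cup\{1_X,0_X\}$. The points $0_X$ are *ghosts*. They take part in the construction but are deleted at the end, so we always set $x_{0_X}=0$.

For a literal $\ell$ on a variable $u\in X$, define $\lambda_\ell\in\{0,\pm1\}^{\hat X}$ by
$$\lambda_u=\mathbf e_{1_X}-\mathbf e_u,\qquad\lambda_{\neg u}=\mathbf e_u-\mathbf e_{0_X}.$$
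The entries of $\lambda_\ell$ sum to zero. If $1_X\in S$, then $\langle\lambda_\ell,x\rangle$ indicates that $\ell$ is false.

Let $K=\ell_1\vee\ell_2\vee\ell_3$ be a clause with cells $X_1,X_2,X_3$. Form a multiset $\mathcal T_K$ that contains each $(a_1,a_2,a_3)\in\hat X_1\times\hat X_2\times\hat X_3$ with multiplicity
$$1-\lambda_{\ell_1}(a_1)\lambda_{\ell_2}(a_2)\lambda_{\ell_3}(a_3)\in\{0,1,2\}.\tag{5}$$
We call the members of these multisets *triples* and treat copies as distinct objects. Each point lies in a small number of triples.

**Lemma 3.** *Let $\Psi$ be a multilinear polynomial in $y_1,y_2,y_3$ in which $y_1y_2y_3$ has coefficient $-1$. If $x(X_i)=h_1$ and $1_{X_i}\in S$ for $i=1,2,3$, then*
$$\sum_{(a_1,a_2,a_3)\in\mathcal T_K}\Psi(x_{a_1},x_{a_2},x_{a_3})=c_K+\mathbf 1[K\text{ is false}],$$
*where $c_K$ is efficiently computable and independent of $S$.*

*Proof.* Treat the two terms of (5) separately. Under the first, the monomial $\prod_{i\in I}y_i$ sums to $(h_1+1)^{|I|}\prod_{i\notin I}|\hat X_i|$. These contributions define $c_K$.

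Under the second, every monomial that omits a variable sums to zero, because the entries of each $\lambda_{\ell_i}$ do. The cubic monomial contributes $\prod_i\langle\lambda_{\ell_i},x\rangle$. $\square$

### Phase 2: Turning triples into triangles

Joining the three points of each triple would lose multiplicities and create unwanted triangles. Instead, we represent a point $a$ by the *rest of a line through it*. If $L\ni a$ meets its target $h$, then $x(L\setminus\{a\})=h-x_a$.

Let $r$ be the largest number of triples through a point. Run $r$ rounds with singleton items, where $H$ joins points that share a triple or an earlier line. Call the new lines *proxy lines* and their target $h_2$.

Number the triples through each point $a$. If $T$ is the $i$-th, let $L(T,a)$ be the line of round $i$ through $a$. Put
$$A(T,a)=L(T,a)\setminus\{a\},\qquad Q_T=\bigcup_{a\in T}A(T,a).$$
A *link of $T$* is a pair $\{b,c\}$ with $b\in A(T,a)$ and $c\in A(T,a')$ for distinct $a,a'\in T$. Let $B_1$ be the graph of all links and all pairs that are collinear so far.

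**Lemma 4.** *After Phase 2:*

1. *Two points lie on at most one common line, and the three lines $L(T,a)$ of a triple $T$ are disjoint.*
2. *A link lies on no line and belongs to only one triple.*
3. *Every triangle of $B_1$ either lies on a line, or contains a link of some $T$ and lies in $Q_T$.*

*Proof.* Let $\mathcal I$ be the bipartite incidence graph between points and objects, where the objects are the cells, triples, and proxy lines. We claim that

$(*)$ no cycle of $\mathcal I$ of length at most $18$ passes through a proxy line.

Otherwise, take the most recently created proxy line $L$ on such a cycle. Its two neighbors on the cycle are joined by a path through at most eight earlier objects. They are therefore not new points of $L$, and they were at distance at most $8$ when $L$ was formed. This contradicts Lemma 2.

Cells are disjoint, so two lines with two common points would violate $(*)$. If $L(T,a)$ met $L(T,a')$, these lines would give a path from $a$ to $a'$, which $T$ closes into a cycle of length at most $6$. This proves part 1.

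Represent a collinear pair $\{b,c\}$ by the *route* $b,L,c$ in $\mathcal I$. Represent a link by the route
$$b,\ L(T,a),\ a,\ T,\ a',\ L(T,a'),\ c.\tag{6}$$
By part 1, every route is a path.

Consider a closed walk made of (6) and one or two further routes. It has length at most $18$. By $(*)$, the edge between $a$ and $L(T,a)$ must be used again, by another route. There are two ways this can happen. Either $a$ is an endpoint of that route, or the route represents a link of a triple $T'\ni a$ with $L(T',a)=L(T,a)$. In the second case $T'=T$, since different triples through $a$ use different rounds. The same alternatives hold for $a'$.

The routes have at most one endpoint besides $b$ and $c$, while $a,a',b,c$ are distinct. So $a$ and $a'$ cannot both be endpoints, and one of the further routes represents a link of $T$.

With one further route, this proves part 2. With two, it shows that any triangle containing a link of $T$ has its third point in $Q_T$. Finally, a triangle with no link lies on a line, since three distinct lines would give a $6$-cycle violating $(*)$. $\square$

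It follows that the triangles of $B_1$ lying on no line are exactly the $3$-subsets of some $Q_T$ that meet at least two of the sets $A(T,a)$. The triple $T$ is unique, because at least two of the three sides of such a triangle are links of $T$.

### Phase 3: Covering the links

Each selected link would remove about $k$ triangles from the complement of $B_1$. This would overwhelm the terms that count clauses. We neutralize it by placing each link on a long line, which contains the same number of selected pairs in every balanced set.

The graph of links has small maximum degree. Greedily split it into a small number of matchings, and run one round for each. The items are the links of that matching and all remaining points as singletons. The graph $H$ consists of $B_1$ and the cliques on the lines of earlier rounds. Call the new lines *cover lines*.

When a cover line $L$ is formed, the only edges of the current graph inside $L$ are its two-point items. Any other two points of $L$ are nonadjacent and have no common neighbor. This has three consequences.

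- Each link lies on exactly one line, and (L1) is preserved.
- Every triangle created by adding the clique on $L$ lies inside $L$.
- No triangle of $B_1$ lies inside $L$.

At the end, the current graph is the collinearity graph. Its skew triangles are precisely the triangles described after Lemma 4.

Delete the ghosts, let $U$ be the set of remaining points, and put $Z=U\setminus U_0$. A point of $U_0$ lies on one line from every round. A point of $Z$ lies on at most one line from each round, and on no cell. So (L2) holds, and we have a line system of small width $\Delta$. We list its graph $G$.

### Counting triangles

Define
$$\phi(z_1,z_2,z_3)=z_1z_2z_3+\sum_{i\ne j}\binom{z_i}2z_j.$$
The description of the skew triangles gives $\theta(S)=\sum_K\theta_K(S)$, where
$$\theta_K(S)=\sum_{T=(a_1,a_2,a_3)\in\mathcal T_K}\phi\big(x(A(T,a_1)),\,x(A(T,a_2)),\,x(A(T,a_3))\big).$$

Call a clause $K$ *clean* if its three cells meet their targets, all lines $L(T,a)$ with $T\in\mathcal T_K$ meet theirs, and its three points $1_X$ lie in $S$. For a clean clause, each summand equals $\phi(h_2-x_{a_1},h_2-x_{a_2},h_2-x_{a_3})$. The multilinear form of this function has cubic coefficient $-1$. Lemma 3 therefore gives
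$$\theta_K(S)=c_K+\mathbf 1[K\text{ is false}].$$

For any other clause, both sides are small. A line that misses its target, or a missing point $1_X$, affects only a small number of clauses. Hence there is a small $J$ such that, for every $S$,
$$\Big|\theta(S)-\sum_Kc_K-\operatorname{unsat}(S\cap V)\Big|\le J\,\eta(S).$$
Set $C_k=R_k-\sum_Kc_K$. By Lemma 1,
$$f_G(S)\le C_k-\operatorname{unsat}(S\cap V)-\left(\tfrac k2-3\Delta^4-J\right)\eta(S),$$
with equality for balanced $S$.

Choose $c_0$ large enough that the last parenthesis is positive for $k\ge q^{c_0}$. Then (4) holds, with equality exactly for balanced sets. These are densest $k$-subgraphs, which proves (a).

For (b), apply property 2 of Lemma 2 in every round to the set consisting of $A$ and all added points other than ghosts. Later rounds do not change earlier lines, so the final set is balanced. This completes the proof of Theorem 3. $\square$

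## Running Times

**Proof of Theorem 2.** Take $\delta=1/(12c_0)$ and let $N$ be large. At most $3N^{1-\delta}$ variables occur more than $N^{2\delta}$ times. Enumerate their values, simplify the formula, and keep them as unused variables. At the cost of a factor $2^{o(N)}$, every variable now occurs at most $N^{2\delta}$ times.

We use Theorem 3 in the following way. Suppose that a formula on $N'$ variables has an optimal assignment with $w\ge q^{c_0}$ true variables. For each listed graph, with $n_0$ vertices, put $k=w+n_0-N'$. By (a) and (b),
$$\min_A\operatorname{unsat}(A)=\min_G\big(C_k-f^*(G,k)\big).\tag{7}$$
If no optimal assignment has $w$ true variables, the right side is still an upper bound on the left. Adding isolated vertices does not change $f^*(G,k)$, since $k\le n_0$.

*The case $k=\lfloor n/2\rfloor$.* Take $q=\lceil N^{2\delta}\rceil$ and $w=\lfloor N/2\rfloor$. For each $j=0,\dots,N$, consider the formula with its first $j$ variables negated. As $j$ grows, the weight of the corresponding optimal assignment moves in unit steps from some $t$ to $N-t$. It therefore equals $w$ for some $j$.

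Evaluate the right side of (7) for every $j$ and take the minimum. Before each call, pad the graph with isolated vertices to $n=2k+1\ge n_0$. There are $2^{o(N)}$ calls, each with $n=(1+o(1))N$. The total time is $2^{(s+o(1))N}$.

*The case $k=\lfloor n^\gamma\rfloor$.* Put
$$\rho=\frac1\gamma-1\in(0,2\delta],\qquad b=\left\lfloor\rho\log_2N-\sqrt{\log_2N}\right\rfloor,\qquad w=\lceil N/b\rceil.$$
Split the variables into $w$ groups of size $b$, adding unused variables if necessary. Introduce one new variable for each assignment to each group, so that $N'=w2^b$.

An original clause meets at most three groups. For each combination of assignments to these groups that falsifies it, write a clause forbidding the corresponding new variables from all being true. Fewer than $M=\lceil bN^{2\delta}8^b\rceil+1$ of these clauses meet any one group.

Within each group, add $M$ copies of every positive unit clause, and $2M$ copies of $\neg y\vee\neg y'$ for every pair of new variables. If $t$ variables of the group are true, the number of these clauses that are false is
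$$M(2^b-t)+2M\binom t2=M\big((t-1)^2+2^b-1\big).$$
Repairing a group with $t\ne1$ saves at least $M$ and costs less than $M$. So every optimal assignment has exactly one true variable per group. The new optimum equals the old one plus $wM(2^b-1)$.

Each new variable occurs at most $4M2^b\le q:=\lceil N^{11\delta}\rceil$ times. We have $q^{c_0}\le w$ and $N'/q=o(w)$. Hence (7) applies, with $2^{o(N)}$ graphs and $k=(1+o(1))w$.

Pad each graph to $n=\lceil k^{1/\gamma}\rceil$ vertices. This is possible because $k^{1/\gamma}\ge w^{1+\rho}\ge2w2^b\ge n_0$. Then $\lfloor n^\gamma\rfloor=k$, and
$$\log_2\binom nk\le k\log_2(en/k)=(1+o(1))\,w\rho\log_2N=(1+o(1))N.$$
The total time is again $2^{(s+o(1))N}$.

Both reductions are deterministic. If the TDkS algorithm is randomized, repeat each call $O(N)$ times and take the majority answer. $\square$

## Conclusions

Maximizing triangles can be hard even when maximizing edges is easy, because the triangle count may have to choose among many edge-optimal subgraphs. On complements of line graphs, this choice is already NP-hard. On graphs of general line systems, it expresses Max-3-SAT with $N^{1+\delta}$ clauses with no loss in the exponent.

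Two gaps remain. We do not know whether unweighted TDkS has the same exponent as unrestricted Max-3-SAT. We also do not know whether it matches the exponent $\omega/3$ of DkS for $k$ between $\log n$ and $n^{1-\delta}$.

## References

Alman, J.; Li, B.; Pant, N.; Pratt, K.; and Williams, R. 2026. Finding hypercliques faster than brute force. arXiv:2611.05082.

Apollonio, N.; and Sebő, A. 2009. Minconvex factors of prescribed size in graphs. *SIAM Journal on Discrete Mathematics*, 23(3).

Chan, T. M.; Itakura, R.; Ma, Z.; and Yu, Y. 2026. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813.

Chang, M.-S.; Chen, L.-H.; Hung, L.-J.; Rossmanith, P.; and Wu, G.-H. 2014. Exact algorithms for problems related to the densest k-set problem. *Information Processing Letters*, 114(9).

Claude (Anthropic). 2026. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint.

Feige, U.; Peleg, D.; and Kortsarz, G. 2001. The dense k-subgraph problem. *Algorithmica*, 29(3).

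Fischer, N. 2026. The hyperclique hypothesis is false. arXiv:2611.03880.

Fischer, N.; Künnemann, M.; Redžić, M.; and Stieß, J. 2025. The role of regularity in (hyper-)clique detection and implications for optimizing Boolean CSPs. arXiv:2505.17314.

Goldberg, A. V. 1984. Finding a maximum density subgraph. Technical report, University of California, Berkeley.

Goodman, A. W. 1959. On sets of acquaintances and strangers at any party. *American Mathematical Monthly*, 66(9).

Konar, A.; and Sidiropoulos, N. D. 2022. The triangle-densest-k-subgraph problem: Hardness, Lovász extension, and application to document summarization. In *Proceedings of AAAI*.

Nešetřil, J.; and Poljak, S. 1985. On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, 26(2).

OpenAI. 2026a. The exponential time hypothesis is false. Preprint.

OpenAI. 2026b. An upper bound of 9/4 for the matrix multiplication exponent. Preprint.

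Roussopoulos, N. D. 1973. A max{m,n} algorithm for determining the graph H from its line graph G. *Information Processing Letters*, 2(4).

Tsourakakis, C. 2015. The k-clique densest subgraph problem. In *Proceedings of WWW*.

Tutte, W. T. 1954. A short proof of the factor theorem for finite graphs. *Canadian Journal of Mathematics*, 6.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3).

Yannakakis, M. 1981. Edge-deletion problems. *SIAM Journal on Computing*, 10(2).
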